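\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\alg}[1]{{\sf #1}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\Fsc}{\mathcal F_{\rm sc}}
\newcommand{\Flip}{\mathcal F_{\rm lip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Functional multi-armed bandits with limited checkpoint storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a functional multi-armed bandit, a learner shares $T$ first-order queries among $K$ convex functions on $\R^d$ and pays for the suboptimality of every query. The \alg{F-LCB} algorithm for this problem keeps the exact state of $K$ optimizers. We ask how much of this state is needed. We allow unlimited memory during work on one arm, but only $b$ bits per parameter, $bKd$ in total, survive a change of arm. For smooth convex arms in high dimension, the minimax regret is
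\[
\Theta\big(K\,(1+4^{-b}\log\log(T/K))\big).
\]
Thus bounded regret needs $\frac12\log_2\log\log(T/K)-O(1)$ bits per parameter, and this many suffice. For smooth strongly convex arms with a fixed condition number, $\log\log$ becomes $\log^*$, and we determine the dependence on the condition number as well. For nonsmooth strongly convex arms there is a threshold at $b=\frac12\log_2(T/K)$. Above it, regret $O(K\log(T/K))$ is attainable. At any fixed fraction of it below one, the minimax regret is $\Theta(K\log^2(T/K)/\log\log(T/K))$. Convex Lipschitz arms need no checkpoints for regret $O(\sqrt{KT})$. The lower bounds hold for all randomized learners and all encodings. The upper bounds come from one deterministic algorithm, \alg{P-LCB}.
\end{abstract}

\section{Introduction}

In the functional multi-armed bandit (FMAB) problem of Dorn, Katrutsa, Latypov and Soboleva~\cite{dorn}, the arms are unknown convex functions $f_1,\dots,f_K$. In round $t=1,\dots,T$, the learner chooses an arm $i_t$ and a point $x_t$, and observes the value and a subgradient of $f_{i_t}$ at $x_t$. With $f_i^*$ the minimum of $f_i$ and $f^*=\min_i f_i^*$, the regret is
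\[
R_O(T)=\sum_{t=1}^T\big[f_{i_t}(x_t)-f^*\big].
\]
The motivating application is to train several candidate models in competition. The \alg{F-LCB} algorithm of~\cite{dorn} runs one optimizer per arm and advances the one with the smallest lower confidence bound. On smooth arms its regret does not grow with $T$.

This guarantee presumes that every paused optimizer can be resumed exactly, so all $K$ models must be stored. In a classical bandit, forgetting an arm loses a statistic but leaves its mean reward unchanged. A functional arm that is forgotten must be retrained, and retraining adds to the regret. We therefore ask how many bits per parameter a checkpoint needs.

Write $H=T/K$, and let $b$ be the number of stored bits per parameter. Our contributions cover the four deterministic function classes of~\cite{dorn} and are collected in Table~\ref{tab}.
\begin{itemize}
\item For the two smooth classes, we determine the minimax regret in dimension $d\ge H$ up to an absolute constant, jointly in $K$, $T$, $b$ and the condition number. No fixed number of bits per parameter gives bounded regret, even with strong convexity and exact gradients.
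\item For nonsmooth strongly convex arms, we show that $\frac12\log_2H$ bits per parameter retain the logarithmic regret of \alg{F-LCB}. With $(\frac12-\varepsilon)\log_2H$ bits, the regret in high dimension has the same order as with no checkpoints at all.
\item We give an algorithm that attains these rates. On Lipschitz arms it has regret $O(\sqrt{KT})$ with $O(\log T)$ stored bits in total.
\end{itemize}

\paragraph{Related works}
The closest work is~\cite{dorn}, which puts no limit on storage. Its follow-up~\cite{latypov} limits the number of experts trained per round but keeps all their states. We know of no earlier bound relating storage to regret for functional arms.

Memory has been studied extensively for classical bandits. A constant number of words gives nearly optimal regret if many passes over the arms are allowed~\cite{liau}. Trade-offs appear when passes~\cite{akp,he} or batches~\cite{huang,lyu} are also limited. We impose no such limit, and our lower bounds come from the cost of retraining. The outer loop of our algorithm, with growing budgets and a test against one stored level, is taken from~\cite{liau,akp}. Schedules with $\log\log T$ stages are familiar from bandits with few switches or batches~\cite{cds,perchet}.

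For a single convex function, Woodworth and Srebro~\cite{ws19} asked how memory affects query complexity. Lower bounds in that model~\cite{marsden,blanchard,menart} concern the superlinear memory needed to compete with cutting-plane methods. Our storage model is a version of theirs in which the bottleneck occurs only between arms, so it places no restriction on a single optimization. The memory of warm-start predictors for parametric problems is studied in~\cite{amortized}, with final accuracy rather than regret as the criterion.

Our hard functions use the chains of Nemirovski--Yudin and Nesterov~\cite{ny,nesterov}, hidden by random rotations as in~\cite{ws16,carmon}. Placing chains of many lengths in orthogonal blocks is also the method of Hinder and Jiang~\cite{hinder}. The factor $4^{-b}$ is Shannon's Gaussian distortion--rate function~\cite{shannon}, and the nonsmooth case of Lemma~\ref{lem:forget} is in the spirit of Rissanen's redundancy bound~\cite{rissanen}. Neither result applies directly, because our learner chooses adaptively which arms to reconstruct and may encode them jointly.

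\section{Problem statement}

\subsection{FMAB with limited storage}

Throughout, $T\ge K\ge2$ and $H=T/K$. Queries lie in the Euclidean unit ball $\X\subset\R^d$. The learner knows $K$, $T$, $d$ and the function class. The oracle is exact, and its choice of subgradient is part of the instance.

\begin{definition}
A learner has \emph{$S$ bits of storage} if its rounds are divided into \emph{visits} as follows. A visit begins at some round $t$ with a string $s\in\{0,1\}^S$, the first string being fixed. The pair $(t,s)$ and a random seed $\omega$ determine an arm, and only this arm is queried during the visit. Each query, the decision to end the visit, and the string passed to the next visit are measurable functions of $(\omega,t,s)$ and of the answers received during this visit.
\end{definition}

Thus the clock, the seed, computation and memory within a visit are all free. The string need not be divided among the arms or consist of iterates. We put
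\[
b=\frac{S}{Kd},\qquad R^*(\F,S)=\inf_{\text{learners with $S$ bits}}\ \sup_{f_1,\dots,f_K\in\F}\E R_O(T).
\]

\subsection{Notation for function classes}

We require $f_i^*=\min_{\X}f_i\in[0,1]$ in every class. Without some such bound, the first query alone could be arbitrarily costly.
\begin{itemize}
\item $\F_\kappa$, for $\kappa\in[2,\infty]$, consists of the $1$-smooth, $(1/\kappa)$-strongly convex functions on $\R^d$ with a global minimizer in $\X$. The smooth convex class is $\F_\infty$.
\item $\Fsc$ consists of the $1$-strongly convex functions on $\X$ with oracle subgradients of norm at most $2$.
\item $\Flip$ consists of the convex functions on $\X$ with oracle subgradients of norm at most $1$.
\end{itemize}
For radius $R$, smoothness $L$, strong convexity $\mu$ and Lipschitz constant $M$, rescaling multiplies values and regrets by $LR^2$, by $\mu R^2$ (with $M=2\mu R$) and by $MR$, respectively.

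Let $\log^*h$ be the number of applications of $\log_2$ needed to bring $h$ to at most $1$, and set
\[
\Phi_\kappa(h)=\ln\ln\big(\min\{h,\kappa\}+16\big)+\log^*h .
\]
This has order $\log\log h$ for $\kappa=\infty$ and order $\log^*h$ for fixed $\kappa$. The letter $c$ denotes positive absolute constants, and constants in $O(\cdot)$ are absolute.

\section{Lower bounds}

\begin{theorem}[Smooth arms]\label{thm:smooth}
For all $d\ge1$, $S\ge0$ and $\kappa\in[2,\infty]$,
\[
R^*(\F_\kappa,S)\ge cK\Big(1+4^{-b}\,\Phi_\kappa(\min\{d,H\})\Big).
\]
\end{theorem}

\begin{theorem}[Nonsmooth strongly convex arms]\label{thm:sc}
For every $\varepsilon\in(0,\frac12]$ there is $H_0$ such that, if $H\ge H_0$, $d\ge H^7$ and $b\le(\frac12-\varepsilon)\log_2H$, then
\[
R^*(\Fsc,S)\ge c\,\varepsilon^3K\,\frac{\ln^2H}{\ln\ln H}.
\]
\end{theorem}

Both proofs use instances whose arms have equal or nearly equal minima. At each of many accuracy levels, any arm might conceal a lower minimum. A good learner must therefore return to almost every arm in each of many time windows (Lemma~\ref{lem:windows}). Each arm also has a random center, and on returning the learner pays for what it has forgotten about this center (Lemma~\ref{lem:forget}).

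\subsection{Hard instances}

\begin{definition}
A pair $(G,G^\circ)$ of convex functions on $\R^n$ is a \emph{$\tau$-chain} if, for each $k\le n$, there is a function $G^{(k)}$ of $y_1,\dots,y_k$ alone such that $G$, $G^\circ$ and $G^{(k)}$ have the same value and oracle subgradient whenever $|y_k|,\dots,|y_n|\le\tau/3$. Given $\mu\ge0$, its \emph{gap} is
$\min(G+\frac\mu2\|\cdot\|^2)-\min(G^\circ+\frac\mu2\|\cdot\|^2)$.
\end{definition}

Split $x=(x^0,x^1,\dots,x^J)$, with $x^0\in\R^{d_0}$ and $x^j\in\R^D$ for $j\ge1$. Take $\tau_j$-chains $(G_j,G_j^\circ)$ of lengths $n_j$. Let $U_{ij}$ be uniformly random $D\times n_j$ matrices with orthonormal columns. The \emph{baseline instance} is
\begin{equation}\label{eq:inst}
f_i(x)=\varphi_i(x^0)+\sum_{j=1}^J\Big[G_j(U_{ij}^\top x^j)+\frac\mu2\|x^j\|^2\Big],
\end{equation}
where all $\varphi_i$ and $U_{ij}$ are independent. The \emph{alternative $(i,j)$} replaces $G_j$ by $G_j^\circ$ in arm $i$ only. At a maximum or minimum of several pieces, the oracle uses the first active piece. In the following definitions we omit the indices $i$ and $j$.

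\paragraph{Smooth arms.} Set $\mu=1/\kappa$ and $N=1$. Draw $v\sim\mathcal N(0,I/d_0)$ conditioned on $\|v\|\le2$, and let $\varphi(x^0)=\frac1{32}\|4x^0-v\|^2$. Put
\[
\tau=\frac{e^{-3n\sqrt\mu}}{(n+1)^2},\qquad \delta=\frac{\tau^2}{16},\qquad
G(y)=\frac1{16}\sum_{l=1}^{n+1}(y_{l-1}-y_l-\tau)_+^2 .
\]
Here $y_{n+1}=0$, and $y_0$ is a constant specified in Appendix~\ref{app:hard}. The function $G^\circ$ omits the last term.

\paragraph{Nonsmooth arms.} Set $\mu=1$ and $N=\lceil H\rceil$. Draw $v,z_1,\dots,z_N$ independently from $\mathcal N(0,I/d_0)$, conditioned on their Gram matrix being entrywise within $1/N$ of the identity. Let
\[
\varphi(x^0)=\frac12+\frac1{16}\psi(4x^0),\qquad
\psi(\xi)=\frac12\|\xi\|^2-\min_{l\le N}\ip{v+z_l}{\xi}+\frac12 .
\]
An exact subgradient of $\varphi$ reveals only a noisy copy $v+z_l$ of the center. For a parameter $\alpha>0$, put
\[
\tau=\frac{\alpha}{4n(n+1)},\quad \delta=\frac{\alpha^2}{4n},\quad
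G^\circ(y)=\alpha\max_{l\le n}(y_l-l\tau),\quad G=\max\{G^\circ,-\alpha(n+1)\tau\}.
\]

\begin{lemma}\label{lem:hard}
In the smooth case assume $\sum_j1/n_j\le1/8$. In the nonsmooth case assume $N\ge2$, $J\alpha^2\le1/4$ and $d_0\ge4N^2(N+1)^2$. Then:
\begin{enumerate}
\item[(a)] each conditioning event has probability at least $1/2$;
\item[(b)] $(G_j,G_j^\circ)$ is a $\tau_j$-chain with gap at least $\delta_j$;
\item[(c)] all baseline and alternative arms lie in $\F_\kappa$, respectively $\Fsc$, and have a global minimizer in $\X$;
\item[(d)] the baseline minima $f_i^*$ are equal, respectively within $1/(2N)$ of each other;
\item[(e)] in the baseline, $f_i(x)-f_i^*$ is at least $\frac1{32}\|4x^0-v_i\|^2$, respectively $\frac1{64}\|4x^0-v_i\|^2-\frac1N$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:hard}.

\subsection{Almost every arm must be revisited}

In this subsection and the next, assume the hypotheses of Lemma~\ref{lem:hard}. Fix a learner whose expected regret is at most $BK$ on every instance of the class, where $B\ge1$. Fix $\eta\in(0,1)$ and integers $0=m_0<m_1<\dots<m_J\le H$ such that, for $1\le j\le J$,
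\begin{equation}\label{eq:cond}
n_j\ge\frac{2m_{j-1}}\eta,\qquad m_j\ge\max\Big\{2n_j,\frac{4B}{\eta\delta_j}\Big\},\qquad
D\ge n_j+\frac{9n_j^2}{\eta\tau_j^2},\qquad d_0\ge m_J(2+\ln N).
\end{equation}
The \emph{window} $W_j$ consists of rounds $Km_{j-1}+1,\dots,Km_j$. Expectations include the randomness of the instance.

\begin{lemma}\label{lem:windows}
In the baseline, the expected number of arms with fewer than $n_j/2$ queries in $W_j$ is at most $3\eta K$.
\end{lemma}

\begin{proof}
Fix an arm $i$, and condition on all randomness except $U_{ij}$, whose columns we call $u_1,\dots,u_{n_j}$. Consider the run in which, for $k\le n_j$, the $k$-th query to arm $i$ is answered with $G_j^{(k)}$ in place of $G_j$. Block $j$ of that query, say $\zeta_k$, depends only on $u_1,\dots,u_{k-1}$. Given these vectors, each $u_l$ with $l\ge k$ is uniform on the unit sphere of a space of dimension $D-k+1$. Hence $\E\ip{u_l}{\zeta_k}^2\le1/(D-n_j)$.

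By Chebyshev's inequality, a union bound and~\eqref{eq:cond}, with probability at least $1-\eta$ we have $|\ip{u_l}{\zeta_k}|\le\tau_j/3$ for all $k\le l\le n_j$. On this event the chain property shows, by induction on $k$, that the baseline and the alternative $(i,j)$ produce the same run until the $(n_j+1)$-st query to arm $i$.

Suppose that this event occurs and that, in the baseline, arm $i$ receives at most $n_j$ queries by round $Km_j$. Then the alternative run makes at least $Km_j/2$ queries to other arms. Each costs at least $\delta_j/2$ by Lemma~\ref{lem:hard}(b,d); in the nonsmooth case we use $\delta_j\ge1/m_j\ge1/N$. The alternative regret is therefore at least $Km_j\delta_j/4\ge BK/\eta$, which can happen with probability at most $\eta$.

Thus each arm has more than $n_j$ queries by the end of $W_j$ with probability at least $1-2\eta$. At most $2Km_{j-1}/n_j\le\eta K$ arms have more than $n_j/2$ queries before $W_j$. The claim follows.
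\end{proof}

\subsection{The cost of returning to the arms}

For $\lambda>0$ define
\[
\gamma_k=\ln\Big(1+\frac{\lambda}{1+(k-1)(1+\lambda)}\Big),\qquad \Gamma_n=\sum_{k=1}^n\gamma_k,\qquad \beta=2+\frac d{d_0}\,b\ln4 .
\]
Since $\gamma_k=-\ln\big(1-\frac{\lambda}{k(1+\lambda)}\big)$, we have
\begin{equation}\label{eq:gamma}
\Gamma_1=\ln(1+\lambda),\qquad \Gamma_n\ge\frac\lambda{1+\lambda}\ln n .
\end{equation}

\begin{lemma}\label{lem:forget}
Let the learner have $S$ bits of storage. Let $2\le j\le J$ and $1\le n\le n_j/2$, with $n=1$ in the smooth case. For every $\lambda>0$, in the baseline,
\[
\E\sum_{t\in W_{j-1}\cup W_j}\|4x_t^0-v_{i_t}\|^2\ \ge\ \frac K\lambda\big[(1-9\eta)\Gamma_n-\beta\big].
\]
\end{lemma}

\begin{proof}
\emph{Counted queries.} Let $\sigma$ be the first round of $W_{j-1}$ at which a visit begins. Call a query \emph{counted} if it is one of the first $n$ queries to its arm from round $\sigma$ to the end of $W_j$. If $\sigma$ does not exist, no query is counted. An arm is \emph{full} if it has $n$ counted queries.

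If $\sigma$ does not exist, at least $K-1\ge K/2$ arms have no query in $W_{j-1}$. By Lemma~\ref{lem:windows} and Markov's inequality, this has probability at most $6\eta$. Applying Lemma~\ref{lem:windows} to $W_j$ as well gives
\begin{equation}\label{eq:full}
\E[\text{number of full arms}]\ge(1-9\eta)K .
\end{equation}

\emph{Virtual runs.} Fix the seed and all $U_{ij}$. A \emph{record} $w$ consists of a round in $W_{j-1}$, a string in $\{0,1\}^S$ and, in the nonsmooth case, an index $l_t\in\{1,\dots,N\}$ for each $t\le Km_j$. We also allow one empty record.

The \emph{virtual run} of a nonempty record starts the learner at the recorded round with the recorded string, and stops at the end of $W_j$. In the nonsmooth case, it answers round $t$ as if piece $l_t$ of $\psi$ were active. (Extend the learner arbitrarily to inconsistent answers.) Its counted queries are the first $n$ to each arm. Let
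\[
Z_w=\prod_{\text{counted }t}\exp\Big(\frac{d_0}2\big[\gamma_{k(t)}-\lambda\|4x_t^0-v_{i_t}\|^2\big]\Big),
\]
where round $t$ is the $k(t)$-th query to its arm in this run. For the empty record put $Z_w=1$. The actual run from $\sigma$ onwards is the virtual run of a random record $\hat w$, which is empty if $\sigma$ does not exist.

\emph{For fixed $w$, the mean of $Z_w$ is at most $1$ under the unconditioned Gaussian law.} Each virtual answer, including the function value, is determined by the query and one vector. This vector is $v_i$ in the smooth case and $v_i+z_{i,l_t}$ in the nonsmooth case. Regard it as revealed after the query. Every query is then a function of the vectors revealed earlier.

Follow the run, and weight the Gaussian law by the factors of $Z_w$ collected so far. We claim that the weighted measure has mass at most $1$, and that after normalization, given the revealed vectors:
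\begin{itemize}
\item the unrevealed $v_i$ are independent Gaussians with covariances $I/(d_0P_i)$, for some numbers $P_i$;
\item the unused $z_{i,l}$ are independent of these and have their original law.
\end{itemize}
This holds initially with $P_i=1$. There are two kinds of steps.

Revealing a new vector $v_i+z_{i,l}$ preserves the claim and increases $P_i$ by $1$, by Bayes' rule. Revealing a repeated vector changes nothing. Revealing $v_i$ itself leaves the other arms unaffected, and no later factor involves $v_i$ because $n=1$ in that case.

Multiplying by the factor of a $k$-th counted query keeps $v_i$ Gaussian and increases $P_i$ by $\lambda$. Wherever the query is placed, the conditional mean of this factor is at most
\[
e^{d_0\gamma_k/2}\Big(\frac{P_i}{P_i+\lambda}\Big)^{d_0/2}\le1,
\]
since $P_i\le1+(k-1)(1+\lambda)$ just before the query. This proves the claim.

\emph{Summing over records.} By Lemma~\ref{lem:hard}(a), the conditioned law has density at most $2^K$ with respect to the Gaussian law. There are at most $2Km_J2^SN^{Km_J}$ records. Jensen's inequality and~\eqref{eq:cond} give
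\[
\E\ln Z_{\hat w}\le\ln\E\sum_wZ_w\le S\ln2+Km_J(2+\ln N)\le\frac{d_0}2K\beta .
\]
Now average over the seed and the $U_{ij}$. All $\gamma_k$ are positive, and each full arm contributes $\Gamma_n$ to their sum. Using~\eqref{eq:full} and rearranging proves the lemma.
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
First take $f_i(x)=\frac12\|x\|^2+\mathbf 1\{i\ne i^*\}$ with $i^*$ uniform. Any learner makes at least $(K-1)/2\ge K/4$ wrong queries in expectation before reaching $i^*$. So $R^*\ge K/4$.

Put $h=\min\{d,H\}$ and $\Lambda=\Phi_\kappa(h)$. We may assume that $\Lambda$ exceeds a large absolute constant, that $4^b\le\Lambda$, and that the learner's worst-case expected regret is at most $\Lambda K$. Otherwise the required bound already holds. Set
\[
B=\Lambda,\quad\eta=1/\Lambda,\quad n_1=\lceil\Lambda\rceil,\quad m_j=\lceil64\Lambda^2/\tau_j^2\rceil,\quad n_{j+1}=\lceil2\Lambda m_j\rceil .
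\]
Then
\begin{equation}\label{eq:growth}
2n_j\le n_{j+1}\le n_j^8\exp(6n_j/\sqrt\kappa).
\end{equation}
Define $J$ by letting $J+2$ be the first index at which $n_j>h^{1/5}$.

We show that $J\ge\Lambda/6$. By~\eqref{eq:growth}, $n_{j+1}\le2^{2^{n_j}}$, so $\log^*h\le\log^*n_1+2J+3$. Also $n_{j+1}\le n_j^9$ as long as $n_j\le\sqrt\kappa$. Considering the first index with $n_j>\min\{h,\kappa\}^{1/5}$ gives $\min\{h,\kappa\}\le n_1^{5\cdot9^{J+1}}$. Together these bounds yield $\Lambda\le5(J+1)+O(\ln\Lambda)$, as required.

Take $D=n_{J+1}^3$ and $d_0=d-JD$. We have $JD\le n_{J+1}^4\le d/n_{J+1}\le d/(2\Lambda)$, so $d/d_0\le1+1/\Lambda$. For $j\le J$,
\[
n_j+9n_j^2\Lambda/\tau_j^2\le2n_j^2m_j\le D,\qquad 2m_J\le n_{J+1}\le\min\{d_0,H\}.
\]
The other conditions in~\eqref{eq:cond} hold by definition, and $\sum_j1/n_j\le1/8$.

Since $b\ln4\le\ln\Lambda$, we have $\beta\le b\ln4+3$. Choose $\lambda$ so that $(1-9\eta)\ln(1+\lambda)=\beta+1$. Then $\ln(1+\lambda)\le b\ln4+O(1)$, because $\eta(\beta+1)\le1$. By Lemma~\ref{lem:forget} with $n=1$ and Lemma~\ref{lem:hard}(e), each pair of consecutive windows has expected regret at least $K/(32\lambda)\ge cK4^{-b}$. Summing over $\lfloor J/2\rfloor$ disjoint pairs finishes the proof.
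\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
Put $\ell=\ln H$ and $q=\lceil\ell\rceil$, with $H$ large in terms of $\varepsilon$. We may assume that the learner's worst-case expected regret is at most $\ell^2K$. Set
\[
B=\ell^2,\quad\eta=\frac1\ell,\quad\alpha=\frac1{2\sqrt\ell},\quad n_j=2q^{7(j-1)},\quad m_j=q^5n_j,\quad D=\lceil H^6\rceil .
\]
Let $J\le\ell$ be the last index with $m_J\le H$, and let $d_0=d-JD$. Since $d\ge H^7$, we have $d/d_0\le1+1/\ell$. For $j\le J$,
\[
\frac{4B}{\eta\delta_j}=64\ell^4n_j\le m_j,\qquad n_{j+1}=q^2m_j,\qquad n_j+\frac{9n_j^2}{\eta\tau_j^2}\le2305\,\ell^2n_j^6\le D .
\]
Also $J\alpha^2\le1/4$ and $d_0\ge H^7/2$. Thus~\eqref{eq:cond} and the hypotheses of Lemma~\ref{lem:hard} hold.

The assumption on $b$ gives $\beta\le(1-2\varepsilon)\ell+3$. Take $\lambda=2/\varepsilon$, and consider any $j\le J$ for which $n=n_j/2\ge H^{1-\varepsilon}$. By~\eqref{eq:gamma},
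\[
(1-9\eta)\Gamma_n-\beta\ge\Big(1-\frac9\ell\Big)\Big(1-\frac\varepsilon2\Big)(1-\varepsilon)\ell-\beta\ge\frac{\varepsilon\ell}2-12\ge\frac{\varepsilon\ell}4 .
\]
The sum in Lemma~\ref{lem:forget} is therefore at least $K\varepsilon^2\ell/8$ in expectation. There are at least $\varepsilon\ell/(7\ln q)-2$ such indices $j$, so we obtain at least $\varepsilon\ell/(16\ln\ell)$ disjoint pairs of windows. Lemma~\ref{lem:hard}(e) now gives
\[
\E R_O(T)\ge\frac1{64}\cdot\frac{K\varepsilon^2\ell}8\cdot\frac{\varepsilon\ell}{16\ln\ell}-\frac TN .
\]
Since $T/N\le K$, the theorem follows.
\end{proof}

\section{P-LCB algorithm}

The algorithm makes passes over the arms. It uses the index of \alg{F-LCB} to decide when to leave an arm, comparing it with a single stored upper bound $\bar f$ on $f^*$.

\begin{definition}
Let $g$ be positive and nonincreasing. A run of a base optimizer on $f$, with query points $y_1,y_2,\dots$, is \emph{$g$-bounded} if $\min_{l\le k}f(y_l)-\min_\X f\le g(k)$ for every $k$.
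\end{definition}

In \emph{cold mode} no checkpoints are kept. \emph{Warm mode} requires $b\ge4$ and uses a $\rho$-net of $\X$, where $\rho=12\cdot2^{-b}$. A maximal $\rho$-separated subset of $\X$ is such a net, and by comparing volumes it has at most $(3/\rho)^d=2^{(b-2)d}$ points. Thus $\lfloor S/K\rfloor$ bits per arm can hold either a net point or a rejection mark. The variables $j,i,I,\bar f$ of Algorithm~\ref{alg} need a further $S_0=O(\log T)$ bits.

\begin{algorithm}[ht]
\caption{\alg{P-LCB} (execution stops when $T$ queries have been made)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE base optimizer, rate $g$, mode, and lengths $n_1<\dots<n_J$, where $J$ is the first index with $n_J\ge H$.
\STATE Set $\bar f=1$ and $I=1$.
\FOR{$j=1,\dots,J$ and, within pass $j$, each unmarked arm $i=1,\dots,K$}
\STATE Start the base optimizer on $f_i$ from its checkpoint if it has one, and otherwise from $0$.
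\STATE Query $y_1,y_2,\dots$, and let $F_k=\min_{l\le k}f_i(y_l)$. Stop when $F_k-g(k)>\bar f$ or $k=n_j$.
\IF{$F_k-g(k)>\bar f$}
\STATE Reject arm $i$ for this pass. In warm mode, mark it permanently.
\ELSE
\STATE If $\lceil TF_k\rceil/T<\bar f$, set $\bar f=\lceil TF_k\rceil/T$ and $I=i$.
\STATE In warm mode, store the net point nearest to the next iterate $y_{k+1}$.
\ENDIF
\ENDFOR
\STATE Run the base optimizer on $f_I$ from $0$ for the remaining rounds.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
In every dimension, \alg{P-LCB} achieves the following bounds.
\begin{enumerate}
\item[(i)] On $\F_\kappa$, with $S+S_0$ bits: $R_O(T)=O\big(K(1+4^{-b}\Phi_\kappa(H))\big)$.
\item[(ii)] On $\Fsc$, for $H\ge16$, with $S_0$ bits: $R_O(T)=O(K\ln^2H/\ln\ln H)$. With $S+S_0$ bits and $b\ge\frac12\log_2H$: $R_O(T)=O(K\ln H)$.
\item[(iii)] On $\Flip$, with $S_0$ bits: $R_O(T)=O(\sqrt{KT})$.
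\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
If $d\ge H$ and $S\ge S_0$, then $R^*(\F_\kappa,S)=\Theta\big(K(1+4^{-b}\Phi_\kappa(H))\big)$. In particular, regret $O(K)$ is attainable if and only if $b\ge\frac12\log_2\Phi_\kappa(H)-O(1)$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:smooth} with Theorem~\ref{thm:upper}(i), applied with $S-S_0$ in place of $S$. This changes $b$ by $O(1)$, because $Kd\ge T$.
\end{proof}

\begin{table}[ht]
\centering
\caption{Regret in normalized units, for large $H=T/K$ and $S_0$ control bits in addition to the checkpoints. The second column follows from the \alg{F-LCB} bounds in~\cite{dorn}. The $\Theta$ entries assume $d\ge H$ for smooth arms, and $d\ge H^7$ and fixed $\varepsilon$ for $\Fsc$.}\label{tab}
\small
\begin{tabular}{lll}
\toprule
Class & Unlimited storage & $b$ bits per parameter\\
\midrule
Convex Lipschitz & $O(\sqrt{KT})$ & $O(\sqrt{KT})$, already for $b=0$\\
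Smooth convex & $O(K)$ & $\Theta\big(K(1+4^{-b}\log\log H)\big)$\\
Strongly convex Lipschitz & $O(K\log H)$ & $\Theta(K\log^2H/\log\log H)$ for $b\le(\frac12-\varepsilon)\log_2H$\\
 & & $O(K\log H)$ for $b\ge\frac12\log_2H$\\
Smooth strongly convex & $O(K)$ & $\Theta\big(K(1+4^{-b}[\log\log(\min\{H,\kappa\}+16)+\log^*H])\big)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{General regret decomposition}

Let $\Delta_i=f_i^*-f^*\le1$, $\epsilon_0=1$ and $\epsilon_j=g(n_j)$. A visit of $k$ rounds to arm $i$ incurs the \emph{selection cost} $k\Delta_i$ and the \emph{training cost} $\sum_{l\le k}[f_i(y_l)-f_i^*]$. Their sum over all visits is the regret.

\begin{lemma}\label{lem:select}
Suppose all runs are $g$-bounded. A visit of $k$ rounds to arm $i$ in pass $j$ satisfies
\begin{equation}\label{eq:select}
k\Delta_i\le\Delta_i+(k-1)\min\{\Delta_i,g(k-1)\}+n_j\epsilon_{j-1}+k/T,
\end{equation}
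where the second term is zero for $k=1$. An arm that completes its visit in pass $j$ without rejection has $\Delta_i\le\epsilon_j+\epsilon_{j-1}+1/T$. The last visit, in the final line of the algorithm, has selection cost at most $T\epsilon_J+1$.
\end{lemma}

\begin{proof}
At all times $f^*\le f_I^*\le\bar f$. An optimal arm is never rejected, since its index is at most $f^*$. Hence $\bar f\le f^*+\epsilon_j+1/T$ after pass $j$, and this also holds initially with $j=0$. This bounds $\Delta_I$ in the last visit.

If arm $i$ is not rejected at step $l$ of pass $j$, then $f_i^*\le F_l\le\bar f+g(l)$. Therefore $\Delta_i\le g(l)+\epsilon_{j-1}+1/T$. Taking $l=k-1$ gives~\eqref{eq:select}, and taking $l=n_j$ gives the remaining claim.
\end{proof}

The terms $k/T$ sum to at most $1$ over all visits, and we omit them below.

\subsection{Smooth arms}

We use accelerated gradient descent, restarted every $p=\lceil\sqrt{32\kappa}\rceil$ steps. Since queries are charged, we need a guarantee at the query points. We also need it relative to a comparator that is not a minimizer. Put $\theta_k=2^{1-\lceil k/p\rceil}$, with $\theta_k=1$ if $\kappa=\infty$.

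\begin{lemma}\label{lem:agd}
Let $f\in\F_\kappa$. For every start $y_1\in\X$ and every $u\in\X$, the method of Appendix~\ref{app:base} satisfies
\[
f(y_k)-\min f\le160\,\theta_k\Big(f(u)-\min f+\frac{\|y_1-u\|^2}{k^2}\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(i)]
Take $u$ to be a minimizer in Lemma~\ref{lem:agd}. Every query then has error at most $g(k)=640\,\theta_k/k^2$. In particular, every run is $g$-bounded and has training cost $O(1)$. Set
\[
n_1=2,\qquad n_{j+1}=\big\lceil(640/\epsilon_j)^{3/4}\big\rceil .
\]
Then $n_{j+1}\ge n_j^{3/2}$ and $n_{j+1}\epsilon_j\le1280\,n_j^{-1/2}$. Consequently
\begin{equation}\label{eq:sum}
\sum_{j\ge1}n_j\epsilon_{j-1}=O(1),\qquad\sum_{j\ge0}\sqrt{\epsilon_j}=O(1).
\end{equation}
After $O(\ln\ln(\min\{H,\kappa\}+16))$ passes, $n_j\ge\min\{H,16p^2\}$. Once $n_j\ge16p^2$, we have $1/\theta_{n_j}\ge2^{3\sqrt{n_j}}$, and hence $\sqrt{n_{j+1}}\ge2^{\sqrt{n_j}}$. Therefore $J=O(\Phi_\kappa(H))$.

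The last visit costs $O(K)$, because $T\epsilon_J\le640T/H^2$. For every other visit, the first two terms in~\eqref{eq:select} total $O(\sqrt{\Delta_i})$. If $b<4$, use cold mode. Each visit then costs $O(1)$, so the regret is $O(KJ)$, which suffices.

If $b\ge4$, use warm mode. The first pass costs $O(K)$. In pass $j\ge2$, apply Lemma~\ref{lem:agd} with $u$ the unrounded point from the previous pass. Its error is at most $\epsilon_{j-1}$, and $\|y_1-u\|\le\rho$. The training cost is thus at most $160(n_j\epsilon_{j-1}+2\rho^2)$. Moreover, the arm survived pass $j-1$, so $\Delta_i\le\epsilon_{j-1}+\epsilon_{j-2}+1/T$. By~\eqref{eq:sum}, the total cost of all passes on one arm is
\[
O\big(1+J/\sqrt T+J\rho^2\big)=O\big(1+4^{-b}\Phi_\kappa(H)\big).\qedhere
\]
\end{proof}

\subsection{Nonsmooth arms}

We use projected subgradient descent. The next lemma is a variant of the standard analysis~\cite{hak}, proved in Appendix~\ref{app:base}.

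\begin{lemma}\label{lem:sgd}
Let $f\in\Fsc$ have minimizer $x^*$ on $\X$. Use steps $1/(k+k_0)$, where $k_0\ge0$ and $k_0\|y_1-x^*\|^2\le144$. Then the run is $g$-bounded for $g(k)=152/k$, and
\[
\sum_{k\le n}[f(y_k)-f(x^*)]\le72+\sum_{k\le n}\frac2{k+k_0},\qquad \|y_{n+1}-x^*\|^2\le\frac{144}n .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(ii) and (iii)]
For (ii), runs started from $0$ use $k_0=0$. The last visit costs $O(K+\ln T)=O(K\ln H)$. By~\eqref{eq:select}, a visit in pass $j$ has selection cost $O(n_j/n_{j-1})$, where $n_0=1$.

In cold mode, take $n_j=\lceil\ln H\rceil^j$. There are $O(\ln H/\ln\ln H)$ passes. Both costs of each visit are $O(\ln H)$, which proves the first bound.

Now let $b\ge\frac12\log_2H$. If $b<4$, then $H<256$ and the first bound suffices. Otherwise use warm mode with $n_j=2^j$, and take $k_0=n_{j-1}/4$ in pass $j\ge2$. We have $\rho^2\le144/H$ and $n_{j-1}<H$. By induction on $j$, Lemma~\ref{lem:sgd} applies, since
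\[
k_0\|y_1-x^*\|^2\le\frac{n_{j-1}}4\Big(\frac{288}{n_{j-1}}+2\rho^2\Big)\le144 .
\]
Both costs of each visit are now $O(1)$, and there are $O(\ln H)$ passes.

For (iii), use cold mode, $n_j=2^j$ and steps $1/\sqrt k$. On a domain of diameter $2$ with subgradients of norm at most $1$, the first $k$ queries have training cost at most $3\sqrt k$~\cite{zinkevich}. So we may take $g(k)=3/\sqrt k$. By~\eqref{eq:select}, pass $j$ costs $O(K\sqrt{n_j})$, and these costs sum to $O(K\sqrt H)$. The last visit costs $O(T/\sqrt H+\sqrt T)$. Both quantities are $O(\sqrt{KT})$.
\end{proof}

\section{Conclusion and limitations}

The storage needed to retain the guarantees of \alg{F-LCB} is not monotone in the difficulty of the function class. Lipschitz arms need no checkpoints, because retraining is cheap compared with their regret. Smooth arms need a number of bits per parameter that grows extremely slowly but is unbounded. Nonsmooth strongly convex arms need the most. For them, a checkpoint with $(\frac12-\varepsilon)\log_2(T/K)$ bits per parameter improves the minimax regret by at most a factor depending on $\varepsilon$.

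\paragraph{Limitations.}
The matching bounds require $d\ge H$ or $d\ge H^7$, and we have not determined the regret in low dimension. For $\Fsc$ we locate the threshold only up to a factor $1-o(1)$, and we fix the ratio $M/(\mu R)$. The algorithm knows the horizon and the function class, and we do not charge for computing with the net. Noisy oracles are not covered, and we report no experiments.

\begin{thebibliography}{99}\small
\bibitem{dorn} Y. Dorn, A. Katrutsa, I. Latypov, A. Soboleva. Functional multi-armed bandit and the best function identification problems. arXiv:2503.00509.
\bibitem{latypov} I. Latypov, A. Suvorikova, A. Kroshnin, A. Gasnikov, Y. Dorn. Managing self-learning experts under per-round budget constraints. arXiv:2510.22654.
\bibitem{liau} D. Liau, E. Price, Z. Song, G. Yang. Stochastic multi-armed bandits in constant space. AISTATS, 2018.
\bibitem{akp} A. Agarwal, S. Khanna, P. Patil. A sharp memory-regret trade-off for multi-pass streaming bandits. COLT, 2022.
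\bibitem{he} Y. He, Z. Ye, C. Zhang. Understanding memory-regret trade-off for streaming stochastic multi-armed bandits. arXiv:2405.19752.
\bibitem{huang} R. Huang, Z. Lyu, X. Zhu, Z. Huang. Few batches or little memory, but not both: simultaneous space and adaptivity constraints in stochastic bandits. arXiv:2603.13742.
\bibitem{lyu} Z. Lyu, Z. Huang. Memory--batch tradeoffs in Lipschitz bandits. arXiv:2608.07922.
\bibitem{cds} N. Cesa-Bianchi, O. Dekel, O. Shamir. Online learning with switching costs and other adaptive adversaries. NeurIPS, 2013.
\bibitem{perchet} V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. Annals of Statistics, 2016.
\bibitem{ws19} B. Woodworth, N. Srebro. Open problem: the oracle complexity of convex optimization with limited memory. COLT, 2019.
\bibitem{marsden} A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.
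\bibitem{blanchard} M. Blanchard, J. Zhang, P. Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization: center-of-mass is Pareto-optimal. arXiv:2302.04963.
\bibitem{menart} M. Menart, A. Nikolov, O. Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827.
\bibitem{amortized} The power of memory: memory-computation tradeoffs in semi-amortized parametric optimization. arXiv:2612.17997.
\bibitem{ny} A. Nemirovski, D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{ws16} B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
\bibitem{carmon} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.
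\bibitem{hinder} O. Hinder, Y. Jiang. Asymptotic lower bounds for continuous optimization. arXiv:2609.34303.
\bibitem{shannon} C. Shannon. Coding theorems for a discrete source with a fidelity criterion. IRE National Convention Record, 1959.
\bibitem{rissanen} J. Rissanen. Universal coding, information, prediction, and estimation. IEEE Transactions on Information Theory, 1984.
\bibitem{hak} E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.
\bibitem{zinkevich} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
\bibitem{lan} G. Lan. \emph{First-order and Stochastic Optimization Methods for Machine Learning}. Springer, 2020.
\end{thebibliography}

\appendix

\section{Properties of the hard instances}\label{app:hard}

We prove Lemma~\ref{lem:hard}. The function~\eqref{eq:inst} is separable across blocks. The minimum of block $j\ge1$ is that of $G_j(y)+\frac\mu2\|y\|^2$, so it does not depend on the arm.

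\subsection{Smooth arms}

Markov's inequality gives (a). Let $G^{(k)}$ keep the terms $l\le k$ of $G$. If $|y_k|,\dots,|y_n|\le\tau/3$, all later terms vanish near $y$. This proves the chain property.

To specify $y_0$, let $s_0=0$, $s_1=1$ and $s_{l+1}=(2+8\mu)s_l-s_{l-1}$. Put
\[
\bar y_k=2\tau s_{n+1-k}\quad(0\le k\le n+1),\qquad y_0=\bar y_0 .
\]
The differences $s_{l+1}-s_l$ are at least $1$, so every term of $G$ is positive at $\bar y$. The $k$-th partial derivative of $G+\frac\mu2\|\cdot\|^2$ there is
\[
\tfrac18(2\bar y_k-\bar y_{k-1}-\bar y_{k+1})+\mu\bar y_k=0 .
\]
Thus $\bar y$ is a minimizer. The last term of $G$ equals $\tau^2/16$ at $\bar y$, so deleting it lowers the minimum by at least that amount. This proves (b).

Define $\nu\ge0$ by $2\cosh\nu=2+8\mu$. Then $\nu\le\sqrt{8\mu}\le3\sqrt\mu$ and $s_{n+1}=\sum_{l=0}^ne^{(n-2l)\nu}$. Hence
\[
y_0\le2\tau(n+1)e^{3n\sqrt\mu}=\frac2{n+1}.
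\]
Clipping all coordinates to $[0,y_0]$ does not increase $\|y\|$ or any term of $G$. Both regularized functions therefore have a minimizer of squared norm at most $ny_0^2\le4/n$. Their minima lie in $[0,y_0^2/16]$. Each arm consequently has its minimum in $[0,1]$, attained at a point of squared norm at most $\frac14+\sum_j4/n_j\le1$.

The difference operator in $G$ has norm at most $2$, so $G$ and $G^\circ$ are $\frac12$-smooth. Since $\mu\le\frac12$ and $\varphi$ has Hessian $I$, each arm is $1$-smooth and $\mu$-strongly convex. This proves (c). Statements (d) and (e) follow from $\min\varphi=0$.

\subsection{Nonsmooth arms}

Each Gram entry has variance at most $2/d_0$. By Chebyshev's inequality, the conditioning event fails with probability at most $2N^2(N+1)^2/d_0\le1/2$. This proves (a).

Let $G^{(k)}(y)=\alpha\max_{l\le k}(y_l-l\tau)$. If $|y_k|,\dots,|y_n|\le\tau/3$, piece $k$ strictly exceeds all later pieces and the constant piece of $G$. This proves the chain property. Furthermore,
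\[
\min\big(G+\tfrac12\|\cdot\|^2\big)\ge-\alpha(n+1)\tau=-\frac{\alpha^2}{4n},\qquad
\min\big(G^\circ+\tfrac12\|\cdot\|^2\big)\le-\frac{\alpha^2}{2n},
\]
where the second bound uses $y=-\frac\alpha n(1,\dots,1)$. This proves (b). Both minima lie in $[-\alpha^2,0]$, since $G\ge G^\circ\ge\alpha(y_1-\tau)$ and $G(0)\le0$.

Let $\bar z=\frac1N\sum_lz_l$. On the conditioning event, $\|\bar z\|^2\le2/N$ and $|\ip{\bar z}{v}|\le1/N$. Bounding the minimum in $\psi$ by the average gives
\[
\psi(\xi)\ge\frac12\|\xi-v\|^2+\frac{1-\|v\|^2}2-\ip{\bar z}{\xi-v}-\ip{\bar z}{v}\ge\frac14\|\xi-v\|^2-\frac7{2N}.
\]
On the other hand,
\[
\psi(v)=\frac{1-\|v\|^2}2-\min_l\ip{z_l}{v}\le\frac3{2N}.
\]
So $\min\varphi$ lies in $\frac12+\frac1{32N}[-7,3]$, and $\varphi(x^0)-\min\varphi\ge\frac1{64}\|4x^0-v\|^2-\frac5{16N}$.

Finally, $\|v+z_l\|^2\le2+4/N\le4$. The function $f_i-\frac12\|\cdot\|^2$ is therefore convex, with subgradients of squared norm at most $\frac14+J\alpha^2\le1$. Hence $f_i$ has its global minimizer in $\X$, and its subgradients on $\X$ have norm at most $2$. The same holds for the alternatives. The bounds above put all minima in $[0,1]$ and give (c), (d) and (e). \qed

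\section{Guarantees for the base optimizers}\label{app:base}

\subsection{Proof of Lemma~\ref{lem:agd}}

We use a standard form of the accelerated method (see~\cite{lan}). Let $\Pi$ be the projection onto $\X$, and let $x_0=z_0$ be the starting point. With $a_k=2/(k+1)$, one cycle consists of the steps
\[
y_k=(1-a_k)x_{k-1}+a_kz_{k-1},\quad z_k=\Pi\big(z_{k-1}-\tfrac k2\nabla f(y_k)\big),\quad x_k=(1-a_k)x_{k-1}+a_kz_k
\]
for $k=1,\dots,p$. The next cycle starts from $x_p$. Queries are numbered consecutively across cycles.

Consider the first cycle. Put $A_k=k(k+1)/4$, so that $A_ka_k=k/2$ and $A_ka_k^2\le1$. Smoothness, convexity and the projection inequality give
\begin{align*}
A_kf(x_k)&\le A_{k-1}f(x_{k-1})+\tfrac k2\big[f(y_k)+\ip{\nabla f(y_k)}{z_k-y_k}\big]+\tfrac12\|z_k-z_{k-1}\|^2\\
&\le A_{k-1}f(x_{k-1})+\tfrac k2f(u)+\tfrac12\|z_{k-1}-u\|^2-\tfrac12\|z_k-u\|^2 .
\end{align*}
Write $e=f(u)-\min f$ and $r=\|z_0-u\|$. Summing yields
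\begin{equation}\label{eq:agd}
f(x_k)-\min f\le e+\frac{2r^2}{k(k+1)},\qquad\|z_k-u\|^2\le r^2+2A_ke .
\end{equation}
The point $x_{k-1}$ is a convex combination of $z_0,\dots,z_{k-1}$. Hence
\[
\|y_k-x_{k-1}\|^2\le4a_k^2\big(r^2+k^2e/2\big)\le16r^2/k^2+8e .
\]
Since $\|\nabla f(x)\|^2\le2(f(x)-\min f)$, smoothness implies
\[
f(y)-\min f\le2(f(x)-\min f)+\|y-x\|^2 .
\]
Use this with $x=x_{k-1}$ for $k\ge2$, and with $x=u$ for $k=1$. We obtain
\begin{equation}\label{eq:query}
f(y_k)-\min f\le10e+24r^2/k^2 ,
\end{equation}
which proves the lemma in the first cycle.

Let $e_s$ be the error of the starting point after $s$ cycles. By~\eqref{eq:agd}, $e_1\le e+2r^2/p^2$. Applying~\eqref{eq:agd} to later cycles with $u$ the minimizer, strong convexity gives $e_{s+1}\le4\kappa e_s/p^2\le e_s/8$. Now apply~\eqref{eq:query} with $u$ the starting point of the current cycle. For $sp<k\le(s+1)p$,
\[
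f(y_k)-\min f\le10e_s\le80\cdot8^{-s}\Big(e+\frac{2(s+1)^2r^2}{k^2}\Big)\le160\cdot2^{-s}\Big(e+\frac{r^2}{k^2}\Big),
\]
because $(s+1)^2\le4^s$. \qed

\subsection{Proof of Lemma~\ref{lem:sgd}}

Put $h_k=f(y_k)-f(x^*)$ and $E_k=(k+k_0-1)\|y_k-x^*\|^2$. Expanding one projected step and using strong convexity gives
\[
2h_k\le E_k-E_{k+1}+\frac4{k+k_0}.
\]
Also $2h_k\ge\|y_k-x^*\|^2\ge E_k/(k+k_0)$. Therefore $E_{k+1}$ is at most a convex combination of $E_k$ and $4$. Since $E_1\le144$, all $E_k$ are at most $144$, which proves the distance bound. Summing the displayed inequality gives, for $a\le k$,
\[
\sum_{l=a}^kh_l\le72+\sum_{l=a}^k\frac2{l+k_0}.
\]
The choice $a=1$ bounds the training cost. With $a=\lceil k/2\rceil$, the right side is at most $76$ and the left side has at least $k/2$ terms. Hence $\min_{l\le k}h_l\le152/k$. \qed

\end{document}
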